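# SUPER-REPLICATION ON ILLIQUID MARKETS — PATHWISE DUALITY IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a pricing-hedging duality for semistatic super-replication in continuous time, with convex superlinear trading costs and no reference measure. The scenarios form an arbitrary analytic set of càdlàg paths, and the payoff is any real-valued upper semianalytic function. Besides a pathwise integrability condition on the dual costs, we assume that the terminal stock price is bounded, or that a suitable power of it is dominated by a static portfolio. The price is then determined by penalized expectations under finitely supported measures. For finitely many options without static arbitrage, it is the supremum over the calibrated ones. We deduce the known discrete time duality for bounded returns and finite convex costs. We also obtain a continuous time duality with prescribed marginals, for bounded prices, dual costs and payoffs, under a condition on the range of the underlyings.

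2020 *Mathematics Subject Classification*: Primary 91G20; Secondary 49N15, 28A05.

*Key words and phrases*: super-replication, illiquid market, semistatic trading, pathwise duality.

**1. Introduction.** A robust super-replication theorem identifies the least capital that covers a claim in every scenario with a supremum over pricing models. Since Hobson [16], the hedger has usually been allowed to hold quoted options statically, and the models must then reproduce their prices. If the stock is illiquid, the martingale condition on the models gives way to a penalty. Dolinsky and Soner [11] found this penalty in the binomial model, and Bank, Dolinsky and Gökay [1] extended the formula to bounded uncertain returns. Rygiel [22, Theorem 1.3] gave the semistatic version for one stock and continuous payoffs. Cheridito, Kupper and Tangpi [10] cover several stocks, upper semicontinuous payoffs and, under a condition on far out-of-the-money options, unbounded prices. Bayraktar, Deng, Huang and Norgilas [4] treat upper semicontinuous payoffs with quadratic costs and prescribed marginals. For Borel claims under proportional costs we refer to [7] and [3].

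All these dualities concern finitely many trading dates. In continuous time, Guasoni and Rásonyi [15] proved the duality for superlinear costs when hedging is required almost surely under one fixed probability. The pathwise dualities in continuous time that we know of are for zero or proportional costs. They require continuity of the payoff, as in [12], [13], [17], or work with limits of strategies on a $\sigma$-compact set of paths, as in [2].

The aim of this paper is to extend the formula of [22] to continuous time and measurable data. We assume no compactness of the set of scenarios, no stability of this set under stopping, and no continuity of the payoff, the options or the costs in the path. The hedge is a single Borel strategy that works on every path. To our knowledge, this is the first pathwise duality for superlinear costs in continuous time, even for continuous payoffs.

We construct the hedge forward in time. The hedger trades optimally against a shadow price, which is revised finitely many times along each path. The method adapts the extremal aiming of Blackwell [6] and of Krasovskii and Subbotin [20], with a Bregman distance as in online learning [9]. Trading against a shadow price is the optimality condition of [15], and finitely supported pricing measures appear in [8].

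In Section 2 we study a value function built from finite models. Theorem 1.3 is proved in Section 3. In Section 4 we derive the discrete time duality, including the theorem of [22]. Section 5 deals with prescribed marginals.

Fix $T>0$ and $d'\ge d\ge1$. Let $\mathbb D$ be the Skorokhod space of càdlàg paths $\omega:[0,T]\to\mathbb R^{d'}$, and write $\omega^t=\omega(\cdot\wedge t)$. The set of scenarios is a nonempty analytic (for instance, Borel) set $\Omega\subset\mathbb D$. The market has three kinds of instruments.

- A savings account with zero interest.
- $d$ stocks, whose price vector $S_t(\omega)$ consists of the first $d$ coordinates of $\omega(t)$. Any remaining coordinates are observed but not traded.
- Options with Borel payoffs $\varphi_i:\Omega\to\mathbb R$, $i\in I$, quoted at price $0$. The set $I$ is arbitrary and may be empty.

Let $\mathcal F_t$ consist of the Borel subsets of $\Omega$ whose indicators depend only on $\omega^t$. A function of $(t,\omega)$, and possibly of a further variable, is *adapted* if it is jointly Borel and depends on $\omega$ only through $\omega^t$.

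Trading at the rate $\beta\in\mathbb R^d$ costs $g_t(\omega,\beta)\in[0,\infty]$ per unit of time. Its Legendre–Fenchel transform is
$$G_t(\omega,\alpha):=\sup_{\beta\in\mathbb R^d}\{\alpha\cdot\beta-g_t(\omega,\beta)\}.$$
We assume throughout that

(i) $g_t(\omega,\cdot)$ is convex and lower semicontinuous, with $g_t(\omega,0)=0$;

(ii) $g$ and $G$ are adapted.

Thus $G\ge0$ and $G_t(\omega,0)=0$. If one of $g,G$ is finite and adapted, the other is a supremum over rational points and is adapted too. We usually omit $\omega$.

A semistatic strategy has two parts.

- The dynamic part is an adapted $\mathbb R^d$-valued rate $\beta$ with $\int_0^T|\beta_t|\,dt<\infty$ on every path.
- The static part is a vector $\delta\in\mathbb R^I$ with finitely many nonzero entries. It pays $\delta\cdot\varphi=\sum_i\delta_i\varphi_i$.

As in [1] and [22], the final stock position is valued at $S_T$. The gain from dynamic trading is therefore
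$$W^\beta:=\int_0^T\big[\beta_t\cdot(S_T-S_t)-g_t(\beta_t)\big]\,dt\in[-\infty,\infty).$$

A claim is an *upper semianalytic* function $\Phi:\Omega\to\mathbb R$, that is, all sets $\{\Phi>u\}$ are analytic. Every real Borel function is a claim.

DEFINITION 1.1. The *super-replication price* of $\Phi$ is
$$p(\Phi):=\inf\{v\in\mathbb R:\ v+W^\beta+\delta\cdot\varphi\ge\Phi\text{ on }\Omega\text{ for some }(\beta,\delta)\}.$$

DEFINITION 1.2. A *finite model* is a finitely supported probability measure on $\Omega$. The set of finite models is $\mathcal P^f$, and
$$\mathcal P^f_\varphi:=\{\mathbb P\in\mathcal P^f:\ \mathbb E_{\mathbb P}[\varphi_i]=0,\ i\in I\}.$$
With $M_t=\mathbb E_{\mathbb P}(S_T\,|\,\mathcal F_t)$, the *penalized expectation* of $\Phi$ is
$$J(\mathbb P):=\mathbb E_{\mathbb P}\Big[\Phi-\int_0^TG_t(M_t-S_t)\,dt\Big].$$

Put $\langle m\rangle=(1+|m|^2)^{1/2}$ and $\psi(m)=\langle m\rangle^q$, where $q>1$. We use either of the following hypotheses. In both, $a$ is an adapted process with values in $(0,\infty)$ such that $\int_0^Ta_t\,dt<\infty$ on every path. No bound uniform in $\omega$ is required of $a$.

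**(B)** $G$ is finite and, for some $r>0$, we have $|S_T|\le r$ on $\Omega$ and $G_t(m-S_t)\le a_t$ for $|m|\le r+1$.

**(U)** For some $q>1$,
$$G_t(m-S_t)\le a_t\,\psi(m),\qquad m\in\mathbb R^d,\tag{1}$$
and $\psi(S_T)\le v_0+\delta^0\cdot\varphi$ on $\Omega$ for some $v_0\in\mathbb R$ and some static portfolio $\delta^0$.

For example, (B) holds if $S_T$ is bounded and $g$ is any fixed cost function with $g(\beta)/|\beta|\to\infty$ as $|\beta|\to\infty$. Inequality (1) holds under the superlinearity condition of [15], imposed on every path: $g_t(\beta)\ge H_t|\beta|^{q/(q-1)}$ with $H$ adapted and $\inf_tH_t>0$. The second part of (U) holds if the power option $\psi(S_T)$ is quoted at any price.

The main result is the following.

THEOREM 1.3. *Assume* (B) *or* (U). *For every upper semianalytic $\Phi:\Omega\to\mathbb R$,*
$$p(\Phi)=\inf_\delta\ \sup_{\mathbb P\in\mathcal P^f}\big\{J(\mathbb P)-\mathbb E_{\mathbb P}[\delta\cdot\varphi]\big\}.\tag{2}$$
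*Suppose in addition that $I$ is finite and that there is no static arbitrage, that is, $\delta\cdot\varphi\ge0$ on $\Omega$ implies $\delta\cdot\varphi=0$ on $\Omega$. Then*
$$p(\Phi)=\sup_{\mathbb P\in\mathcal P^f_\varphi}\mathbb E_{\mathbb P}\Big[\Phi-\int_0^TG_t\big(\mathbb E_{\mathbb P}(S_T\,|\,\mathcal F_t)-S_t\big)\,dt\Big].\tag{3}$$

We do not assert that the infimum in Definition 1.1 is attained.

**2. Finite models.** Fix a claim $\Phi$ and put $D(\Phi):=\sup_{\mathbb P\in\mathcal P^f}J(\mathbb P)$. For $t\in[0,T]$ and $x\in\mathbb D$, let $\mathcal P(t,x)$ be the set of finite models carried by $\{\omega\in\Omega:\omega^t=x^t\}$. Define
$$U(t,x,m):=\sup\Big\{\mathbb E_{\mathbb P}\Big[\Phi-\int_t^TG_s(M_s-S_s)\,ds\Big]:\ \mathbb P\in\mathcal P(t,x),\ \mathbb E_{\mathbb P}[S_T]=m\Big\},$$
with $\sup\emptyset=-\infty$. For $\omega\in\Omega$ we have
$$U(0,\omega,m)\le D(\Phi),\qquad U(T,\omega,S_T(\omega))=\Phi(\omega).\tag{4}$$

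LEMMA 2.1.

(a) *The function $U(t,x,\cdot)$ is concave.*

(b) *For $\omega\in\Omega$ and $s\le t$, whenever the integral is finite,*
$$U(t,\omega,m)\le U(s,\omega,m)+\int_s^tG_u(\omega,m-S_u(\omega))\,du.$$

(c) *The set $\{(t,x,m,y):U(t,x,m)>y\}$ is analytic.*

*Proof.* (a) Fix $s$ and divide $\Omega$ into classes $A$ on which $\omega^s$ is constant. Both $G_s$ and $S_s$ are constant on each class, and
$$\mathbb E_{\mathbb P}[G_s(M_s-S_s)]=\sum_{A:\,\mathbb P(A)>0}\mathbb P(A)\,G_s\Big(\frac{\mathbb E_{\mathbb P}[S_T1_A]}{\mathbb P(A)}-S_s\Big).$$
Each term, taken as $0$ if $\mathbb P(A)=0$, is the perspective of a convex function evaluated at a linear function of $\mathbb P$. Hence the objective defining $U$ is concave in $\mathbb P$. The set $\mathcal P(t,x)$ is convex and the constraint on the mean is linear, so (a) follows.

(b) A model $\mathbb P\in\mathcal P(t,\omega)$ with mean $m$ also belongs to $\mathcal P(s,\omega)$. All its paths agree with $\omega$ up to time $t$, so $M_u=m$ for $u\le t$. Its penalty over $[s,t]$ is therefore the integral in (b).

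(c) Describe a model with at most $k$ atoms by paths $\omega_1,\dots,\omega_k\in\Omega$ and positive weights $w_1,\dots,w_k$ with sum $1$. Then
$$M_s(\omega_j)=\frac{\sum_lw_l1_{\{\omega_l^s=\omega_j^s\}}S_T(\omega_l)}{\sum_lw_l1_{\{\omega_l^s=\omega_j^s\}}}.$$
Thus the penalty is a Borel function of $t$, the paths and the weights. The constraints are Borel as well. The sum $\sum_jw_j\Phi(\omega_j)$ is upper semianalytic: it exceeds $y$ exactly when there are rationals $y_j<\Phi(\omega_j)$ with $\sum_jw_jy_j>y$. The set in (c) is thus a union over $k$ of projections of analytic sets. ■

We need two facts about $\psi$. Denote its tangent at $z$ and its Bregman distance by
$$\ell_z(m):=\psi(z)+\nabla\psi(z)\cdot(m-z),\qquad B(m,z):=\psi(m)-\ell_z(m).$$

LEMMA 2.2. *Let $\eta,\theta>0$, and let $f:\mathbb R^d\to[-\infty,\infty)$ be concave with $f\le\eta\psi$. There is $z\in\mathbb Q^d$ such that $f\le\eta\ell_z+\theta\psi$.*

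*Proof.* We may assume $f\not\equiv-\infty$. Since $\psi$ is finite and convex, separation gives an affine $\ell$ with $f\le\ell\le\eta\psi$. As $q>1$, the nonnegative function $\eta\psi-\ell$ attains its minimum at some $z_0$, and then $\ell\le\eta\ell_{z_0}$. The coefficients of $\ell_z$ are continuous in $z$, and $\psi(m)\ge\max(1,|m|)$. Hence any rational $z$ close enough to $z_0$ will do. ■

LEMMA 2.3. *There is a constant $\kappa=\kappa(q)$ with the following property. Let $\Gamma$ be convex with $0\le\Gamma\le h\psi$, where $h>0$, and let $\Delta\in\partial\Gamma(z)$. Then*
$$|\Delta|\le2^qh\langle z\rangle^{q-1},\tag{5}$$
*and for all $\eta\ge\kappa h$ and $m\in\mathbb R^d$,*
$$\Gamma(m)-\Gamma(z)-\Delta\cdot(m-z)\le\eta B(m,z)+\frac{\kappa^2h^2}{\eta}\psi(m).\tag{6}$$

*Proof.* The function $\langle\cdot\rangle$ is convex and $1$-Lipschitz. If $\Delta\ne0$, put $x=z+\langle z\rangle\Delta/|\Delta|$. Then $|\Delta|\langle z\rangle\le\Gamma(x)\le h(2\langle z\rangle)^q$, which is (5).

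Let $\rho=\max(\langle m\rangle,\langle z\rangle)$ and $u=|m-z|/\rho\le2$. Choose $\Delta'\in\partial\Gamma(m)$. By (5), the left side of (6) is at most
$$(\Delta'-\Delta)\cdot(m-z)\le2^{q+1}h\rho^qu.$$

The Hessian of $\psi$ at $x$ is at least $q\min(1,q-1)\langle x\rangle^{q-2}$ times the identity. On the quarter of the segment $[z,m]$ next to an endpoint where $\langle\cdot\rangle=\rho$, we have $\rho/2\le\langle x\rangle\le\rho$. Taylor's formula with integral remainder gives
$$B(m,z)\ge c\rho^qu^2,\qquad c:=\tfrac1{32}\,q\min(1,q-1)\,2^{-|q-2|}\le1.$$
Set $\kappa=8^q/c$. It remains to show that
$$\rho^q\big(2^{q+1}hu-c\eta u^2\big)\le\kappa^2h^2\psi(m)/\eta.$$
If $\rho\le2\langle m\rangle$, maximization over $u$ bounds the left side by $8^qh^2\psi(m)/(c\eta)$, which suffices. Otherwise $\rho=\langle z\rangle>2\langle m\rangle$, so $u>1/2$. Then $c\eta u\ge8^qh/2\ge2^{q+1}h$, and the left side is nonpositive. ■

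**3. Proof of the main result.** We begin with the inequality "$\ge$" in (2). Suppose that $v+W^\beta+\delta\cdot\varphi\ge\Phi$ on $\Omega$, and let $\mathbb P\in\mathcal P^f$. Conditioning on $\mathcal F_t$ gives
$$\mathbb E_{\mathbb P}[W^\beta]=\mathbb E_{\mathbb P}\int_0^T\big[\beta_t\cdot(M_t-S_t)-g_t(\beta_t)\big]dt\le\mathbb E_{\mathbb P}\int_0^TG_t(M_t-S_t)\,dt.\tag{7}$$
Hence $v\ge J(\mathbb P)-\mathbb E_{\mathbb P}[\delta\cdot\varphi]$, as required. The expectations here are finite sums. So the argument uses neither (B), nor (U), nor the measurability of $\beta$ in $\omega$.

For the converse we construct a hedge. When $G$ is finite, let $\xi_t(\omega,\alpha)$ be the element of least norm in $\partial G_t(\omega,\alpha)$. It is adapted, because it is the limit as $\lambda\downarrow0$ of the gradients of the Moreau envelopes
$$\alpha\mapsto\inf_{y\in\mathbb Q^d}\{G_t(\omega,y)+|\alpha-y|^2/(2\lambda)\}.$$
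Fenchel's equality reads
$$g_t(\xi_t(\alpha))=\xi_t(\alpha)\cdot\alpha-G_t(\alpha).\tag{8}$$

Let $h_0,h_1,\dots$ be a finite or infinite sequence of positive numbers with
$$\bar h:=\Big(\sum_kh_k^2\Big)^{1/2}<\infty.$$
Put $A_t=\int_0^ta_s\,ds$ and
$$\tau_k:=\max\{t\in[0,T]:A_t\le h_0+\dots+h_{k-1}\},\qquad\tau_0=0.$$
We require that on every path $\tau_k=T$ for some $k$. This holds for $h_k=\varepsilon/(k+1)$, and then $\bar h\to0$ as $\varepsilon\to0$.

LEMMA 3.1. *Assume* (1), *and let $v\in\mathbb R$ satisfy $v\ge D(\Phi)$. There are Borel functions $z_k$ of $(\tau_k,\omega^{\tau_k})$, with values in $\mathbb Q^d$, such that*
$$\beta_0=0,\qquad\beta_t=\xi_t(z_k-S_t),\quad\tau_k<t\le\tau_{k+1},\tag{9}$$
*is a dynamic strategy and*
$$v+W^\beta\ge\Phi-3\kappa\bar h\,\psi(S_T)\quad\text{on }\Omega.$$

*Proof.* Set $\theta_k=\kappa h_k^2/\bar h$, $\eta_0=\kappa\bar h$ and $\eta_{k+1}=\eta_k+2\theta_k$. Then
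$$\kappa h_k\le\eta_k\le3\kappa\bar h,\qquad\kappa^2h_k^2/\eta_k\le\theta_k.\tag{10}$$
Once $\beta$ is defined up to $\tau_k$, the stock and cash positions at that time are
$$\gamma_k=\int_0^{\tau_k}\beta_t\,dt,\qquad c_k=v-\int_0^{\tau_k}\big[\beta_t\cdot S_t+g_t(\beta_t)\big]dt.$$
We construct $\beta$ by induction so that
$$U(\tau_k,\omega,m)\le c_k+\gamma_k\cdot m+\eta_k\psi(m)\qquad\text{for all }\omega\in\Omega,\ m\in\mathbb R^d.\tag{11}$$
For $k=0$ this follows from (4). Suppose it holds for $k$.

*Choice of $z_k$.* The map $Z(\omega)=(\tau_k,\omega^{\tau_k},c_k,\gamma_k)$ from $\Omega$ into the Polish space $[0,T]\times\mathbb D\times\mathbb R\times\mathbb R^d$ is Borel. Hence $Z(\Omega)$ is analytic. For $z\in\mathbb Q^d$, let $N_z$ be the set of points $(t,x,c,\gamma)$ such that
$$U(t,x,m)>c+\gamma\cdot m+\eta_k\ell_z(m)+\theta_k\psi(m)\quad\text{for some }m.$$
These sets are analytic by Lemma 2.1(c). By (11), Lemma 2.1(a) and Lemma 2.2,
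$$Z(\Omega)\cap\bigcap_{z\in\mathbb Q^d}N_z=\emptyset.$$

Novikov's separation theorem [18, Theorem 28.5] states that countably many analytic sets with empty intersection have Borel supersets with empty intersection. So there are Borel sets $N'_z\supset N_z$ whose intersection misses $Z(\Omega)$. Fix an enumeration of $\mathbb Q^d$, and let $z_k(\omega)$ be the first $z$ with $Z(\omega)\notin N_z'$. This is a Borel function of $Z(\omega)$, and
$$U(\tau_k,\omega,m)-c_k-\gamma_k\cdot m\le\eta_k\big(\psi(m)-B(m,z_k)\big)+\theta_k\psi(m)\quad\text{for all }m.\tag{12}$$

Define $\beta$ on $(\tau_k,\tau_{k+1}]$ by (9). The condition $\tau_k<t\le\tau_{k+1}$ means
$$h_0+\dots+h_{k-1}<A_t\le h_0+\dots+h_k,$$
so it is determined by $\omega^t$. When it holds, $\omega^t$ also determines $Z(\omega)$. Thus $\beta$ remains adapted. By (1) and (5), $|\beta_t|\le2^qa_t\langle z_k\rangle^{q-1}$, so $\beta$ is integrable on this interval.

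*The estimate.* Fix $\omega$ and put
$$\Gamma(m)=\int_{\tau_k}^{\tau_{k+1}}G_t(m-S_t)\,dt,\qquad\Delta=\int_{\tau_k}^{\tau_{k+1}}\beta_t\,dt.$$
Then $0\le\Gamma\le h_k\psi$ and $\Delta\in\partial\Gamma(z_k)$. By (8),
$$\gamma_{k+1}=\gamma_k+\Delta,\qquad c_{k+1}=c_k-\Delta\cdot z_k+\Gamma(z_k).$$
We apply Lemma 2.1(b), and then (12), (6) and (10):
$$\begin{aligned}
&U(\tau_{k+1},\omega,m)-c_{k+1}-\gamma_{k+1}\cdot m\\
&\quad\le\big[U(\tau_k,\omega,m)-c_k-\gamma_k\cdot m\big]+\big[\Gamma(m)-\Gamma(z_k)-\Delta\cdot(m-z_k)\big]\\
&\quad\le\big[(\eta_k+\theta_k)\psi(m)-\eta_kB(m,z_k)\big]+\big[\eta_kB(m,z_k)+\theta_k\psi(m)\big]\\
&\quad=\eta_{k+1}\psi(m).
\end{aligned}$$
This is (11) for $k+1$.

Each path has finitely many nonempty intervals $(\tau_k,\tau_{k+1}]$, so $\beta$ is a dynamic strategy. Given $\omega$, take $k$ with $\tau_k=T$ and put $m=S_T(\omega)$ in (11). Since $c_k+\gamma_k\cdot S_T=v+W^\beta$, the assertion follows from (4) and (10). ■

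*Proof of Theorem 1.3.* Assume (U). Fix $\delta$ and a real number $v\ge D(\Phi-\delta\cdot\varphi)$. By Lemma 3.1 applied to $\Phi-\delta\cdot\varphi$, for every $\varepsilon>0$ there is $\beta$ with
$$\Phi\le v+W^\beta+\delta\cdot\varphi+\varepsilon\psi(S_T)\le v+\varepsilon v_0+W^\beta+(\delta+\varepsilon\delta^0)\cdot\varphi.$$
Thus $p(\Phi)\le v$, which proves (2).

Assume (B). Let $\tilde g_t=g_t$ for $|\beta|\le a_t$ and $\tilde g_t=\infty$ otherwise. Its transform is the adapted function
$$\tilde G_t(\alpha)=\inf_{y\in\mathbb Q^d}\{G_t(y)+a_t|\alpha-y|\}\le a_t|\alpha|.$$
Hence $\tilde g$ satisfies (U) with $q=2$, the process $a_t(1+|S_t|)$, and $\delta^0=0$. For $|m|\le r$, hypothesis (B) bounds the norm of every subgradient of $G_t$ at $m-S_t$ by $a_t$. Therefore $\tilde G_t(m-S_t)=G_t(m-S_t)$ for such $m$. As $|M_t|\le r$, the functional $J$ is the same for both costs. Since $\tilde g\ge g$, the inequality "$\le$" in (2) for $\tilde g$ implies the same inequality for $g$.

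We turn to (3), where "$\ge$" is already proved. For $y\in\mathbb R^I$ put
$$F(y)=\sup\{J(\mathbb P):\mathbb P\in\mathcal P^f,\ \mathbb E_{\mathbb P}[\varphi]=y\}.$$
This function is concave, by the proof of Lemma 2.1(a). Under (B) or (U) every finite model has a finite penalty. Hence $F>-\infty$ exactly on the convex hull $C$ of $\varphi(\Omega)$.

The origin lies in the relative interior of $C$. Otherwise, proper separation [21, Theorem 11.3] would produce a static arbitrage. If $F(0)=\infty$, there is nothing left to prove. If not, $F$ is proper and has a supergradient $\delta$ at $0$ [21, Theorems 7.2 and 23.4]. Then $J(\mathbb P)-\mathbb E_{\mathbb P}[\delta\cdot\varphi]\le F(0)$ for all $\mathbb P\in\mathcal P^f$, and (2) gives $p(\Phi)\le F(0)$. ■

REMARK 3.2. If (1) holds with a constant $a$, take $K$ steps $h_k=aT/K$. The shadow price is then revised at the times $kT/K$, and the shortfall in Lemma 3.1 is at most
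$$3\kappa aT\,K^{-1/2}\,\psi(S_T).$$
This bound is uniform over all scenario sets and claims.

The order $K^{-1/2}$ cannot be improved for strategies of the form (9) on this grid. Let $T=d=1$ and $d'=2$. Let $g$ be $0$ on $[-1,1]$ and $\infty$ elsewhere, so that $G(\alpha)=|\alpha|$. For signs $\epsilon_0,\dots,\epsilon_{K-1}$ put
$$X_0=0,\qquad X_{k+1}=X_k+K^{-1/2}\epsilon_k1_{\{|X_k|<1\}},\qquad S_t=X_{\lfloor Kt\rfloor}.$$
Let the second coordinate of the path be $\epsilon_k$ on $[(k+\frac12)/K,(k+1)/K)$ and $0$ elsewhere. Then $|S|\le2$, and (1) holds with $q=2$ and $a=3$.

Let $\beta^*_t$ be the second coordinate multiplied by $1_{\{|S_t|<1\}}$, and let $\Phi=W^{\beta^*}$. Then $D(\Phi)\le0$ by (7). Under independent fair signs,
$$\mathbb E[\Phi]=\tfrac12K^{-1/2}\,\mathbb E[X_K^2],\qquad\mathbb E[X_K^2]=\frac1K\sum_{k<K}\mathbb P(|X_k|<1).$$
The last identity shows that $\mathbb E[X_K^2]$ is at least the probability that $|X_k|<1$ for all $k<K$. On the complementary event $X_K^2\ge1$. Hence $\mathbb E[X_K^2]\ge1/2$. A strategy (9) depends on $(k/K,(k+1)/K)$ only on $\epsilon_0,\dots,\epsilon_{k-1}$, so its expected gain is zero. It therefore needs capital at least $1/(4\sqrt K)$ to cover $\Phi$.

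REMARK 3.3. Neither the growth of the costs nor the absence of static arbitrage can simply be omitted from Theorem 1.3. Let $S$ be constant before $T$ and jump at $T$ by an arbitrary $x\in[0,1]$. Let $\Phi=1_{\{x>0\}}$. If $g=0$ and there are no options, then $p(\Phi)=1$, while the right side of (2) is $0$. If dynamic trading is prohibited, so that $G=0$, and the only option pays $x$, then $p(\Phi)=1$, while the right side of (3) is $0$.

**4. Discrete time models.** We now specialize to the market of [1] and [22], where no growth condition on the costs is needed. Let $d=d'=1$, $T=N$ and $0\le\underline\sigma\le\overline\sigma$ with $\overline\sigma>0$. Let $\Omega$ consist of the positive paths that start at $s_0$, are constant on each $[n,n+1)$, and satisfy
$$\underline\sigma\le|\ln(S_n/S_{n-1})|\le\overline\sigma,\qquad n=1,\dots,N.$$
We identify $\Omega$ with a compact subset of $\mathbb R^N$. On $[n,n+1)$ let $g_t=g_n$, where $g_n$ is finite.

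No information arrives inside $[n,n+1)$. By Jensen's inequality, replacing a rate by its average $\beta_n$ over this interval does not decrease the gain. Thus $p(\Phi)$ is the discrete time price, and for every Borel probability $\mathbb P$ we may write
$$J(\mathbb P)=\mathbb E_{\mathbb P}\Big[\Phi-\sum_{n=0}^{N-1}G_n\big(\mathbb E_{\mathbb P}(S_N\,|\,\mathcal F_n)-S_n\big)\Big].$$
In [22] the cost is a function of the value traded, $\beta S_n$. This only divides the argument of $G_n$ by $S_n$.

COROLLARY 4.1. *In this market, let each $\varphi_i$ be bounded and Borel. Let $\Phi:\Omega\to\mathbb R$ be upper semianalytic and bounded below. Then* (2) *holds. If moreover the $g_n$ and $\varphi_i$ are continuous and $\Phi$ is upper semicontinuous, then $p(\Phi)$ is the supremum of $J(\mathbb P)$ over all Borel probabilities with $\mathbb E_{\mathbb P}[\varphi_i]=0$, $i\in I$.*

The second assertion is known. For continuous $\Phi$ it is [22, Theorem 1.3], whose proof also uses the continuity of the options; see also [10, Proposition 3.1]. The first assertion requires no continuity.

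*Proof.* We first recall an estimate from [1]. Suppose that $v+W^\beta\ge-b$ on $\Omega$, where $\beta_n$ is any function of $S_0,\dots,S_n$, measurable or not. Put $\gamma_{n+1}=\beta_0+\dots+\beta_n$ and
$$V_n=b+v+\sum_{j<n}\big[\gamma_{j+1}(S_{j+1}-S_j)-g_j(\beta_j)\big].$$
Then $V_N\ge0$. If $V_{n+1}\ge0$ on $\Omega$, the extreme move against the position gives
$$V_n\ge(1-e^{-\overline\sigma})S_n|\gamma_{n+1}|\ge0.$$
By backward induction this holds for all $n<N$, and it implies $V_{n+1}\le(1+e^{\overline\sigma})V_n$. Since $S_n\ge s_0e^{-N\overline\sigma}$, the strategy $\beta$ is bounded.

To prove (2), it suffices to show that $D(\Phi)\le v$ implies $p(\Phi)\le v$ in the market without options. We can then apply this to each $\Phi-\delta\cdot\varphi$.

Define $U_n^+(\omega,m)$ like $U(n,\omega,m)$, but omit the penalty over $[n,n+1)$. This function is concave in $m$, depends on $\omega$ only through $\omega^n$, and dominates $U(n+1,\omega,m)$. Wherever $G_n(m-S_n)$ is finite,
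$$U(n,\omega,m)=U_n^+(\omega,m)-G_n(m-S_n).$$
Moreover, $U_n^+\ge\inf\Phi$ on $[S_ne^{-\overline\sigma},S_ne^{\overline\sigma}]$. To see this, take one step with log-returns $\pm\overline\sigma$ and mean $m$, followed by a binomial martingale.

Suppose that $U(n,\omega,m)\le c+\gamma m$ for all $m$. Then
$$U_n^+(\omega,m)-c-\gamma m\le G_n(m-S_n).$$
At $m=S_n$ the right side is zero, and this point is interior to the domain of the concave left side. By Fenchel's duality theorem [21, Theorem 31.1], some affine function $\beta_n(m-S_n)-b'$ lies between the two sides. Necessarily $b'\ge g_n(\beta_n)$. Hence, for every continuation $\omega'$ of $\omega^n$ and all $m$,
$$U(n+1,\omega',m)\le\big(c-\beta_nS_n-g_n(\beta_n)\big)+(\gamma+\beta_n)m.$$

Starting from $(c,\gamma)=(v,0)$ and using (4), we obtain functions $\beta_n$ of $S_0,\dots,S_n$ with $v+W^\beta\ge\Phi$. They need not be measurable, but they are bounded by some $R>0$.

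Let $g^R=g$ on $[-R,R]$ and $g^R=\infty$ elsewhere. Inequality (7) for $g^R$ shows that $D(\Phi)\le v$ also holds for these costs. They satisfy (B), since their transform is at most $R|\alpha|$. Theorem 1.3 now provides Borel hedges from any capital above $v$, and (2) follows.

For the second assertion, every super-replicating sequence $(\beta_n)$ is bounded. So (7) holds for all Borel probabilities and gives "$\ge$".

Let $\mathcal C$ be the set of strategies whose $\beta_n$ are continuous functions of $S_0,\dots,S_n$. By monotone convergence, the penalty of a Borel probability $\mathbb P$ is the supremum of $\mathbb E_{\mathbb P}[W^\beta]$ over bounded strategies. By Lusin's theorem and dominated convergence, it suffices to take $\beta\in\mathcal C$. The real-valued function $\mathbb E_{\mathbb P}[\Phi-W^\beta-\delta\cdot\varphi]$ is convex in $(\beta,\delta)$. It is affine and upper semicontinuous in $\mathbb P$, on the compact set of Borel probabilities. Hence (2) and the minimax theorem [14] give
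$$p(\Phi)\le\inf_{\beta\in\mathcal C,\,\delta}\ \sup_{\mathbb P}\ \mathbb E_{\mathbb P}[\Phi-W^\beta-\delta\cdot\varphi]=\sup_{\mathbb P}\ \inf_{\beta\in\mathcal C,\,\delta}\ \mathbb E_{\mathbb P}[\Phi-W^\beta-\delta\cdot\varphi].$$
The last infimum is $J(\mathbb P)$ if $\mathbb P$ is calibrated, and $-\infty$ otherwise. ■

**5. Prescribed marginals.** We return to continuous time and an arbitrary analytic $\Omega$. Assume that $G$ is finite and that, for some constants $r,a>0$,
$$|S_t|\le r,\qquad G_t(\alpha)\le a\quad\text{for }|\alpha|\le2r+1,\tag{13}$$
for all $t$ and $\omega$. In particular, (B) holds.

Let $Y_1,\dots,Y_L$ be Borel maps from $\Omega$ into Polish spaces, for instance stock prices at several maturities. Let $\mu_1,\dots,\mu_L$ be probabilities on these spaces. The options are now all payoffs $f(Y_l)-\int f\,d\mu_l$ with $f$ bounded and Borel. Writing $Y=(Y_1,\dots,Y_L)$, we assume that
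$$E_1\times\dots\times E_L\subset Y(\Omega)\quad\text{for some Borel sets }E_l\text{ with }\mu_l(E_l)=1.\tag{14}$$
For $L=1$, this condition is necessary for a calibrated measure to exist.

To define $J(\mathbb P)$ for a general Borel probability, put $t_n=2^{-n}\lfloor2^nt\rfloor$ and choose versions of $\mathbb E_{\mathbb P}(S_T\,|\,\mathcal F_{t_n})$ bounded by $r$. Let $M_t$ be their limit where it exists, and $0$ elsewhere. The process $M$ is adapted. It is a version of $\mathbb E_{\mathbb P}(S_T\,|\,\mathcal F_t)$ at every continuity point of the monotone function $t\mapsto\mathbb E_{\mathbb P}|\mathbb E_{\mathbb P}(S_T\,|\,\mathcal F_t)|^2$, hence for almost every $t$.

THEOREM 5.1. *Assume that $G$ is finite and that* (13) *and* (14) *hold. For every bounded upper semianalytic $\Phi$,*
$$p(\Phi)=\sup\{J(\mathbb P):\ \mathbb P\text{ is a Borel probability on }\Omega,\ \mathbb P\circ Y_l^{-1}=\mu_l,\ l=1,\dots,L\}.$$

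The proof uses two classical results.

- By the Jankov–von Neumann theorem [18, Theorem 18.1], an analytic subset of a product of Polish spaces has a universally measurable selection over its projection.
- Kellerer's duality [19, Theorem 2.14] has the following consequence. Suppose that an analytic subset of a finite product of Polish probability spaces is null for every coupling. Then there is a null set in each factor such that every point of the subset has some coordinate in the corresponding null set.

The use of the second fact in Step 3 follows the idea of [5].

*Proof.* Denote the supremum by $v^*$. By (13), $g_t(\beta)\ge(2r+1)|\beta|-a$, so
$$W^\beta\le aT-\int_0^T|\beta_t|\,dt.$$
For a super-replicating strategy, $\int_0^T|\beta_t|\,dt$ is therefore bounded on $\Omega$. Thus (7) holds for every Borel probability, and $p(\Phi)\ge v^*$.

*Step 1: extension of $J$.* Let $\mathcal B$ be the set of dynamic strategies with $|\beta_t|\le a$ and $g_t(\beta_t)\le2ra$. For these, $|W^\beta|\le4raT$. By (13) and (8), the strategy $\xi_t(M_t-S_t)$ belongs to $\mathcal B$ and gives equality in (7). So the formula
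$$J(Q)=\inf_{\beta\in\mathcal B}\int(\Phi-W^\beta)\,dQ$$
extends $J$ to all finite positive measures on $\Omega$. The extension is concave and positively homogeneous. It is Lipschitz for the total variation norm, with constant $\Lambda=\sup|\Phi|+4raT$.

*Step 2: static payoffs up to null sets.* Write $Q_l=Q\circ Y_l^{-1}$. For $u\in\prod_lL^1(\mu_l)$ define
$$H(u)=\sup_Q\Big\{J(Q)-3\Lambda\sum_l\|Q_l-u_l\mu_l\|\Big\}.$$
We have $H(0)=0$, and $H$ is finite, Lipschitz, concave and positively homogeneous. We claim that $H(\mathbf 1)=v^*$, where $\mathbf 1=(1,\dots,1)$. The inequality "$\ge$" is clear.

Given $Q$, put $\vartheta=\sum_l\|Q_l-\mu_l\|$. Let $\rho_l\in[0,1]$ be the density of $Q_l\wedge\mu_l$ with respect to $Q_l$, and let
$$dQ'=\prod_l\rho_l(Y_l)\,dQ.$$
Then $Q'_l\le\mu_l$ and $\|Q-Q'\|\le\vartheta$. The measures $\mu_l-Q_l'$ have a common mass $\lambda\le2\vartheta$. If $\lambda>0$, the measure $\lambda^{1-L}\bigotimes_l(\mu_l-Q'_l)$ is carried by $Y(\Omega)$, by (14). Measurable selection lifts it to a measure $Q''$ on $\Omega$. If $\lambda=0$, put $Q''=0$.

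The probability $Q'+Q''$ is calibrated and lies within $3\vartheta$ of $Q$. Hence $J(Q)-3\Lambda\vartheta\le v^*$, which proves the claim.

Being continuous and concave, $H$ has a supergradient $(f_l)\in\prod_lL^\infty(\mu_l)$ at $\mathbf 1$. By homogeneity,
$$\sum_l\int f_l\,d\mu_l=v^*,\qquad H(u)\le\sum_l\int f_lu_l\,d\mu_l.$$
Choose bounded Borel versions of the $f_l$ and put $f=\sum_lf_l(Y_l)$. Then
$$J(Q)\le\int f\,dQ\qquad\text{whenever }Q_l\ll\mu_l\text{ for all }l.\tag{15}$$

*Step 3: passage to finite models.* For $k\ge1$, let $C_k$ be the set of tuples $(Y(\omega_1),\dots,Y(\omega_k))$ such that some model $\mathbb P=\sum_jw_j\delta_{\omega_j}$ with positive weights satisfies $J(\mathbb P)>\mathbb E_{\mathbb P}[f]$. This set is analytic, as in Lemma 2.1(c).

Suppose that $\pi(C_k)>0$ for a coupling $\pi$ of $k$ copies of each of $\mu_1,\dots,\mu_L$. Select such a model $\mathbb P_y$ measurably for $y\in C_k$, and set $Q=\int_{C_k}\mathbb P_y\,\pi(dy)$. Then $Q_l\le k\mu_l$, while Step 1 gives
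$$J(Q)\ge\int_{C_k}J(\mathbb P_y)\,\pi(dy)>\int f\,dQ.$$
This contradicts (15). We apply Kellerer's result to each $C_k$ and take unions. This gives Borel $\mu_l$-null sets $N_l$ such that $J(Q)\le\int f\,dQ$ for every finitely supported $Q$ that does not charge
$$\mathcal N=\bigcup_l\{Y_l\in N_l\}.$$

Put $\hat f_l=f_l+(\Lambda+\sup|f|)1_{N_l}$ and $\hat f=\sum_l\hat f_l(Y_l)$. Then $\hat f=f$ outside $\mathcal N$ and $\hat f\ge\Lambda$ on $\mathcal N$. For every $\mathbb P\in\mathcal P^f$,
$$J(\mathbb P)\le J(\mathbb P|_{\Omega\setminus\mathcal N})+\Lambda\,\mathbb P(\mathcal N)\le\mathbb E_{\mathbb P}[\hat f].$$
Since $\sum_l\int\hat f_l\,d\mu_l=v^*$, the function $\hat f-v^*$ is the payoff of a static portfolio. Formula (2) yields $p(\Phi)\le v^*$. ■
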